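# A short proof that the entropy can be approximated in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batu, Dasgupta, Kumar, and Rubinfeld showed that roughly $n^{1/\gamma^2}$ samples determine the entropy of a distribution on $n$ elements to within a factor of roughly $\gamma$, provided that the entropy is not too small. We give a short, self-contained proof of their theorem. The algorithm draws a sample, waits about $n^{1/\gamma^2}$ steps at most for it to reappear, and averages a function of the waiting time. The analysis consists of two power series, one pointwise inequality, and one application of Chebyshev's inequality. It also gives slightly more than the original theorem: the running time is smaller by a factor of the accuracy parameter, the entropy threshold does not depend on $\gamma$, and only a constant number of registers is used.

## 1 Introduction

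How much of a random source must one observe to learn its entropy? Suppose that the source is a distribution $\mathbf p$ on $n$ elements, presented by a *generation oracle* that returns independent samples. A small constant additive error requires $\Theta(n/\log n)$ samples [12, 14]. A constant multiplicative error is far cheaper. The main theorem of Batu, Dasgupta, Kumar, and Rubinfeld [3, Theorem 1] says that, for every $\gamma>1$ and $0<\epsilon<1/2$, time $O(n^{1/\gamma^2}\epsilon^{-2}\log n)$ suffices for a factor of $(1+2\epsilon)\gamma$ whenever the entropy is at least $4\gamma/(\epsilon(1-2\epsilon))$.

Their proof uses the sample to divide the domain into big and small elements, and rests on four lemmas. The first controls all empirical frequencies at once, by Chernoff bounds and a union bound. The second tracks how errors in these frequencies affect the entropy. The third estimates the total mass of the small elements, and the fourth finds the extreme entropies compatible with that mass. The resulting errors are then combined.

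We show that the division is unnecessary, and that no individual probability needs to be estimated. It is enough to look at one random variable, the time it takes for a sample to reappear.

### 1.1 Our results

We prove the theorem of [3] for its entire range of parameters, in the slightly stronger form shown in Table 1. The proof uses no result from [3] or from the other papers cited. We do not revisit the lower bounds or the other oracle models of [3].

| | Entropy at least | Time |
|---|---|---|
| [3, Theorem 1] | $4\gamma/(\epsilon(1-2\epsilon))$ | $O(n^{1/\gamma^2}\epsilon^{-2}\log n)$ |
| Theorem 1 below | $3/\epsilon$ | $O(n^{1/\gamma^2}\epsilon^{-1}\log n)$ |

Table 1: Bounds for a factor of $(1+2\epsilon)\gamma$ with success probability $3/4$.

### 1.2 Related work

Valiant [13] showed that the exponent $1/\gamma^2$ is optimal. Brautbar and Samorodnitsky [4] refined the upper bound of [3] by replacing $n$ with an effective alphabet size. Gur, Hsieh, and Subramanian [7] gave a quantum version, which keeps the division into big and small elements.

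The link between entropy and return times is old. Maurer [10] based a randomness test on the logarithm of the return time, and Coron [5] replaced the logarithm by a harmonic sum whose mean is exactly the entropy. The formula for the mean return time is a case of Kac's lemma [8]. Both facts appear in a note of Montgomery-Smith and Schürmann [11], which leaves aside variance and sample size. Our Lemma 2 is therefore known, and we include its proof for completeness. The same series underlies the estimators of Zhang [15] and of Lyu and Huang [9].

The closest algorithms are the constant-space additive estimators of Acharya, Bhadane, Indyk, and Sun [1] and of Aliakbarpour, McGregor, Nelson, and Waingarten [2]. These also draw an element and watch for its recurrences. In particular, [2, Lemma 3.2] truncates a waiting time at a point beyond $n$, and bounds the additive loss using $\ln x\le x-1$ and the mean waiting time. We use the same device.

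What we add is to truncate at $n^\alpha$, far below $n$, and to bound the loss pointwise by a factor of $\alpha$ (Lemma 3). This step is a return-time counterpart of [3, Lemma 5], and the choice $\alpha=1/\gamma^2$ comes from [3]. Setting the number of repetitions by the ratio of range to mean is standard. Guha, McGregor, and Venkatasubramanian [6] did so for entropy in the combined oracle model.

### 1.3 Organization

Section 2 fixes notation. Section 3 states and proves the theorem.

## 2 Preliminaries

Let $\mathbf p=\langle p_1,\dots,p_n\rangle$ be a distribution on $[n]=\{1,\dots,n\}$, where $n\ge2$. Sums over $i$ range over the elements with $p_i>0$. We write the entropy in bits and in nats as

$$H(\mathbf p)\stackrel{\rm def}{=}\sum_i p_i\log_2\frac1{p_i},\qquad h\stackrel{\rm def}{=}\sum_i p_i\ln\frac1{p_i}=H(\mathbf p)\ln 2 .$$

Let $\mathcal D_b$ be the family of distributions with $H(\mathbf p)\ge b$. An algorithm *$c$-approximates* the entropy on a family if, for each $\mathbf p$ in the family, its output lies in $[H(\mathbf p)/c,\ cH(\mathbf p)]$ with probability at least $3/4$. Drawing a sample or performing an elementary numerical operation takes unit time.

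For an integer $t\ge1$, define

$$L(t)\stackrel{\rm def}{=}\sum_{1\le k<t}\frac1k .$$

Comparison with $\int dx/x$ gives

$$\ln t\le L(t)\le 1+\ln t. \tag{1}$$

## 3 The upper bound in the generation oracle model

**Theorem 1** *Let $\gamma>1$ and $0<\epsilon<1/2$. Given a generation oracle, the entropy of a distribution on $[n]$ in $\mathcal D_{3/\epsilon}$ can be $(1+2\epsilon)\gamma$-approximated in worst-case time $O(n^{1/\gamma^2}\epsilon^{-1}\log n)$. The implied constant is absolute.*

Since $3/\epsilon<4\gamma/(\epsilon(1-2\epsilon))$ and $\epsilon^{-1}<\epsilon^{-2}$, this implies [3, Theorem 1].

The form given in the abstract of [3] follows as well. For a constant $0<\eta<\min\{1,\gamma^2-1\}$, apply the theorem with $\epsilon=\eta/5$ and with $\gamma/(1+2\epsilon)$ in place of $\gamma$. Because $(1+2\epsilon)^2\le1+\eta<\gamma^2$, this is allowed, and it gives a $\gamma$-approximation on $\mathcal D_{15/\eta}$ in time $O(n^{(1+\eta)/\gamma^2}\log n)$.

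The plan is as follows. Section 3.1 describes an unbiased estimator of the entropy that is slow to evaluate. Section 3.2 shows that stopping it after $n^\alpha$ steps preserves essentially an $\alpha$ fraction of its mean. Section 3.3 averages independent copies of the stopped estimator.

### 3.1 Expressing the entropy by a return time

Let $X_0,X_1,\dots$ be independent samples from $\mathbf p$. The *return time* is

$$T\stackrel{\rm def}{=}\min\{t\ge1 : X_t=X_0\}.$$

**Lemma 2 ([5, 8, 11])** $\mathrm E[T]\le n$ *and* $\mathrm E[L(T)]=h$.

*Proof.* Conditioning on $X_0$ gives $\Pr[T>k]=\sum_i p_i(1-p_i)^k$. We sum the geometric and logarithmic series, all of whose terms are nonnegative:

$$\mathrm E[T]=\sum_{k\ge0}\Pr[T>k]=\sum_i p_i\cdot\frac1{p_i}\le n,$$

$$\mathrm E[L(T)]=\sum_{k\ge1}\frac{\Pr[T>k]}{k}=\sum_i p_i\ln\frac1{p_i}=h. \qquad\blacksquare$$

### 3.2 Truncating the return time

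Fix $0<\alpha\le1$ and let

$$Y\stackrel{\rm def}{=}\min\{L(T),\ \alpha\ln n\}.$$

**Lemma 3** $\alpha(h-1)\le \mathrm E[Y]\le h$.

*Proof.* By (1) and the inequality $1+\ln x\le x$ at $x=T/n$, we have $L(T)\le\ln n+T/n$. Thus $\alpha(L(T)-T/n)$ is at most $\alpha\ln n$. It is also at most $L(T)$, since $\alpha\le 1$ and $L(T)\ge0$. Hence

$$\alpha\left(L(T)-\frac Tn\right)\le Y\le L(T).$$

Take expectations and apply Lemma 2. ∎

### 3.3 Putting the pieces together

For $\alpha=1/\gamma^2$, Lemma 3 places the mean of $\gamma Y$ between $(h-1)/\gamma$ and $\gamma h$. The algorithm estimates this mean.

**Algorithm ReturnTimeEntropy$(\gamma,\epsilon)$**

1. Set $\alpha=1/\gamma^2$, $m=\lceil n^\alpha\rceil$, and $r=\lceil 16\epsilon^{-1}\ln n\rceil$.
2. For $j=1,\dots,r$: draw a fresh sample, then draw further samples until it reappears or $m$ further samples have been drawn. Let $t$ be the number of further samples, and set $Y_j=\min\{L(t),\alpha\ln n\}$.
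3. Let $\bar Y=(Y_1+\dots+Y_r)/r$ and output $\gamma\bar Y/\ln2$.

*Proof (of Theorem 1).* The algorithm takes time $O(rm)=O(n^{1/\gamma^2}\epsilon^{-1}\log n)$. Keeping running sums, it needs only a constant number of registers.

In each round, $t=\min\{T,m\}$ for that round's return time $T$. By (1), $L(m)\ge\alpha\ln n$, so stopping at $m$ does not change the minimum that defines $Y_j$. The $Y_j$ are therefore independent copies of $Y$.

Let $\mu=\mathrm E[Y]$. The hypothesis gives $h\ge(3\ln2)/\epsilon\ge2/\epsilon$, so $h-1\ge(1-\epsilon/2)h\ge1/\epsilon$. By Lemma 3,

$$\frac\alpha\epsilon\le\left(1-\frac\epsilon2\right)\alpha h\le\mu\le h. \tag{2}$$

Since $0\le Y\le\alpha\ln n$, we have $\mathrm{Var}[Y]\le \mathrm E[Y^2]\le\mu\alpha\ln n$. Chebyshev's inequality and (2) give

$$\Pr\left[|\bar Y-\mu|>\frac{\epsilon\mu}{2}\right]\le\frac{4\alpha\ln n}{r\epsilon^2\mu}\le\frac{4\ln n}{r\epsilon}\le\frac14 .$$

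So, by (2) again and $\gamma\alpha=1/\gamma$, with probability at least $3/4$,

$$\left(1-\frac\epsilon2\right)^2\frac h\gamma\le\gamma\bar Y\le\left(1+\frac\epsilon2\right)\gamma h .$$

For $0<\epsilon<1/2$ we have $(1-\epsilon/2)^2\ge1-\epsilon\ge1/(1+2\epsilon)$. Dividing by $\ln2$ shows that the output is within a factor of $(1+2\epsilon)\gamma$ of $H(\mathbf p)$. ∎
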